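# Error Exponent of Knowledge Distillation in Agnostic PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hendel and Feder showed that when the ground truth is deterministic and the optimum is stable, the probability of an excess risk above $\delta$ can decay with an exponent linear in $\delta$. They suggested knowledge distillation as an application. We determine how far their exponent can be improved by a learner that has $n$ labeled and $\rho n$ unlabeled samples and must output a member of the class. For problems with optimal risk at most $\tau<1/3$ and small $\delta$, we find the exact best exponent that can be guaranteed, for every $\rho$. It is the same for all VC classes satisfying two mild conditions, and it has a phase transition. Unlabeled samples are worth exactly as much as labeled ones if and only if they form at most a $\sqrt{\tau/(\tau+\delta)}$ fraction of the data. At this fraction the exponent is at least $\delta/2$, without any stability assumption, and as $\rho\to\infty$ it tends to the realizable value $-\ln(1-\delta)$. One teacher-student rule, which uses neither $\tau$ nor $\delta$, attains the whole curve.

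## I. Introduction

The Probably Approximately Correct (PAC) criterion concerns the probability that a learner's risk exceeds the best risk in its class by more than $\delta$. For a fixed problem and a fixed $\delta$, this probability typically decays exponentially with the sample size. The rate of decay is the error exponent.

Classical bounds give an exponent of order $\delta$ for realizable learning and of order $\delta^2$ for agnostic learning. Hendel and Feder [1] obtained a better, distribution-dependent bound for Empirical Risk Minimization (ERM). If the ground truth is deterministic and the best hypothesis is stable, the exponent is at least $\min\{\delta/4,d\}$, where $d$ is a divergence that depends on the problem. They identify stability as their one significant restriction, and propose the exponent as a way to analyze knowledge distillation.

In distillation, a flexible teacher is trained on labeled samples and then labels further samples for a student from a restricted class. This raises three questions. Can distillation replace stability? By how much can it increase $d$? Could another method do better with the same data?

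In this paper we answer these questions by computing the optimal exponent as a function of the amount of unlabeled data. The lower bound on the error probability applies to all learners and to each class separately. The matching upper bound is attained by a teacher that attaches a particular confidence weight to its labels.

### A. Related Work

Distribution-dependent rates for the expected excess risk are classified in [2]–[4]. Under margin conditions, [5] determines minimax exponents up to constant factors. Uniform sample complexity under deterministic labels is studied in [6], [7]. These results do not give an exact exponent in the presence of unlabeled data.

The closest algorithm is that of Urner, Shalev-Shwartz and Ben-David [8], in which a nearest neighbor teacher labels a large sample for the student. We use their two-stage design. It is also known that selecting a good student can require many samples even when the labeling is known [9], [10]. These works suggest the orders of magnitude in our result. The exact exponent, its phase transition and its independence of the class are new, to our knowledge. Section V shows that the nearest neighbor teacher does not attain this exponent.

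Weighting of teacher labels appears in [11], for example. The value of unlabeled data is studied through minimax rates in [12] and in parametric models in [13]. Reference [1] also mentions a thesis giving conditions under which distillation is useful, which we were unable to consult.

Our proofs use Chernoff's bound [14], Bahadur's change of measure [15], the method of types [16] and a hypercube of problems as in [17]. The use of Ramsey's theorem to bound the alternations of a VC class is standard in model theory [18].

## II. Problem Formulation

Let $\mathbf X\subseteq\mathbb R^N$ be a Borel set and let $\mathcal H$ be a class of binary Borel functions on it. A *problem* $P=(\mu,g)$ consists of a distribution $\mu$ on $\mathbf X$ and a Borel ground truth $g:\mathbf X\to\{0,1\}$. The risk is $R(f)=\mu(f\ne g)$. As in [1], we consider problems in which the minimum of $R$ over $\mathcal H$ is attained, at some $f_{opt}$. A hypothesis is *bad* if $R(f)-R(f_{opt})>\delta$, where $0<\delta<1$.

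### A. The Optimal Exponent

Fix $\rho\ge0$. A learner receives $n$ labeled samples $(x,g(x))$ and $m=\lceil\rho n\rceil$ unlabeled samples, with all features i.i.d. from $\mu$. It may use randomness, and it outputs a student $\hat f_n\in\mathcal H$. Its error exponent on $P$ is
$$E(P,\delta)=\liminf_{n\to\infty}-\frac1n\ln\Pr(\hat f_n\text{ is bad}).$$
The best exponent that can be guaranteed is
$$E^*(\tau,\delta,\rho)=\sup_{\text{learners}}\ \inf_{P:\,R(f_{opt})\le\tau}E(P,\delta).$$
The problem stays fixed while $n$ grows, so this is a non-uniform criterion, like that of [1]. The learners in the supremum may depend on $\tau$, $\delta$ and $\rho$.

### B. Known Bounds

For $\rho=0$, the VC bound used in [1] gives $E\ge\delta^2/32$ for ERM. Under its stability assumptions, [1] obtains
$$E(P,\delta)\ge\min\{\delta/4,\ d\}.\tag{1}$$
This is stated there as an equality of exponents. We read it as an inequality, because the term $\delta/4$ comes from an upper bound on the realizable error probability.

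## III. Preliminaries

Two classes from [1] serve as case studies. A *$k$-boundary* hypothesis on $[0,1]$ starts at $0$ and changes value at each of $k$ points. A *linear* hypothesis on $[0,1]^N$ is the indicator of an open halfspace. Our running example is also from [1]: the 1-boundary class, with $\mu$ uniform and $g$ the indicator of $(0.6,0.9)$.

**Definition 1 (Dominating masses).** For $f\in\mathcal H$, let
$$a_f=\mu(f_{opt}=g\ne f),\qquad b_f=\mu(f=g\ne f_{opt}).$$

These are the probabilities of the two dominating regions of [1]. The excess risk of $f$ is $a_f-b_f$, and $b_f\le R(f_{opt})$. In the example, $f_{opt}$ has its boundary at $0.6$, and the hypothesis with boundary at $1$ has $(a_f,b_f)=(0.3,0.1)$.

**Definition 2 (Pairwise exponent).** For $0\le b\le a$ with $a+b\le1$, and $0\le c\le a-b$, let
$$\Delta_c=(\sqrt{a-c}-\sqrt b)^2,\qquad \phi_{a,b}(c)=-\ln(1-c-\Delta_c)-\rho\ln(1-\Delta_c),$$
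$$e_\rho(a,b)=\min_{0\le c\le a-b}\phi_{a,b}(c).\tag{2}$$
We set $e_\rho(1,0)=\infty$.

**Lemma 1.** Let $0\le b<a<1$ with $a+b\le1$, and let $\rho_c(a,b)=\sqrt b/(\sqrt a-\sqrt b)$.

1. $e_0(a,b)=-\ln\big(1-(\sqrt a-\sqrt b)^2\big)$. Moreover $e_\rho\le(1+\rho)e_0$, with equality if and only if $\rho\le\rho_c$.
2. $e_\rho$ is nondecreasing in $\rho$. It is at least $(a-b)/2$ at $\rho=\rho_c$, and it tends to $-\ln(1-a+b)$ as $\rho\to\infty$.
3. If $b\le b'$ and $a-b\ge a'-b'$, then $e_\rho(a,b)\ge e_\rho(a',b')$.

The proof is in Appendix A.

Say that $f'$ *dominates* $f$ if, almost surely, $f$ errs wherever $f'$ errs.

**Definition 3 (Stable problem).** A problem is *$\delta$-stable* if there are bad hypotheses $f_1,\dots,f_K$, each with $b_{f_i}>0$, such that every hypothesis is dominated by one of $f_{opt},f_1,\dots,f_K$. Write $(a_i,b_i)=(a_{f_i},b_{f_i})$ and
$$d_\rho=\min_i e_\rho(a_i,b_i),$$
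with $d_\rho=\infty$ if $K=0$.

This holds under Assumptions 1–5 of [1] when there are finitely many generalized optimum points. The constant $d$ in (1) is then the divergence to the set of distributions under which some $f_i$ is at least as good as $f_{opt}$. For each $i$ this divergence is $-\ln\min_{s>0}(1-a_i-b_i+a_is+b_i/s)=e_0(a_i,b_i)$. Hence $d=d_0$.

We now describe the learner. Let $\mathcal C_n$ be the partition of $\mathbf X$ formed by the dyadic cubes of side $2^{-j}$ in $[-j,j)^N$, together with one remaining cell. Let $j=j_n$ tend to infinity slowly enough that $|\mathcal C_n|=o(n/\ln n)$.

**Definition 4 (Weighted distillation).** Suppose a cell $C$ contains $T_C>0$ sample points, of which $k_C$ are labeled. Its *coverage* is
$$r_C=\frac{k_C/n}{T_C/(n+m)}.$$
The teacher gives each unlabeled point of $C$ the majority label of $C$, with ties resolved as $0$. Labeled points keep their labels. Every point of $C$ receives the weight $\omega(r_C)$, where $\omega(0)=0$ and
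$$\omega(r)=\begin{cases}r\ln(e/r)&0<r<1,\\ 1&r\ge1.\end{cases}$$
The student minimizes the weighted number of errors over $\mathcal H$.

When $m=0$ all weights equal $1$, and the rule is ERM.

## IV. Theoretical Results

We use two assumptions. Both concern only the class.

**Assumption 1.** $\mathcal H$ has finite VC dimension $h$, and it has a countable subclass such that every hypothesis is a pointwise limit of a sequence from that subclass.

**Assumption 2.** Some two hypotheses agree at one point at least and differ on an infinite set.

Both hold for the $k$-boundary class, the linear class, and ReLU networks of a fixed architecture with biases.

**Theorem 1.** Under Assumption 1, for every $\rho\ge0$, every problem $P$ and every $\delta$, weighted distillation satisfies
$$E(P,\delta)\ge\inf_{f\text{ bad}}e_\rho(a_f,b_f).$$
In particular, $E(P,\delta)\ge e_\rho(\tau+\delta,\tau)$ whenever $R(f_{opt})\le\tau$ and $2\tau+\delta\le1$.

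The proof is in Appendix B. Our main result is that no learner can guarantee more.

**Theorem 2.** Under Assumptions 1 and 2, let $0<\delta\le2\tau$ and $3\tau+2\delta<1$. Then for every $\rho\ge0$,
$$E^*(\tau,\delta,\rho)=e_\rho(\tau+\delta,\tau).$$
For the $k$-boundary and linear classes, the condition $\delta\le2\tau$ can be dropped.

The proof is in Appendix C. Neither the exponent nor the range of parameters depends on the VC dimension. By Lemma 1, the theorem has three consequences in this range.

First, there is a sharp phase transition:
$$E^*(\tau,\delta,\rho)=(1+\rho)E^*(\tau,\delta,0)\iff\frac{\rho}{1+\rho}\le\sqrt{\frac{\tau}{\tau+\delta}}.\tag{3}$$
The quantity $(1+\rho)E^*(\tau,\delta,0)$ is the best exponent when all $n+m$ samples are labeled. Up to the critical fraction, then, the missing labels cost nothing in the exponent. At that fraction the exponent is at least $\delta/2$.

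Second, the cost of removing stability is determined exactly. The exponent $\delta/4$ in (1) can be guaranteed on all problems with $R(f_{opt})\le\tau$ if and only if
$$1+\rho\ge\frac{\delta}{4e_0(\tau+\delta,\tau)}.$$
The right side is asymptotic to $\tau/\delta$ as $\delta\to0$.

Third, as $\rho\to\infty$ the exponent increases to the realizable value $-\ln(1-\delta)$.

We next return to the problems of [1], and bound the exponent on each one individually. A learner is *consistent* if its excess risk tends to $0$ in probability on every problem.

**Theorem 3.** Under Assumption 1, let $P$ be $\delta$-stable.

1. Weighted distillation is consistent and has $E(P,\delta)\ge\min\{-\ln(1-\delta),\ d_\rho\}$.
2. Every consistent learner has $E(P,\delta)\le(1+\rho)d$.

The bounds coincide whenever $\rho\le\min_i\rho_c(a_i,b_i)$ and $(1+\rho)d\le-\ln(1-\delta)$.

The proof is in Appendix D. Without unlabeled data, no consistent learner improves on the term $d$ in (1) on even one stable problem. With unlabeled data, the improvement is at most a factor $1+\rho$.

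### A. Derivation of the Error Exponent

We explain (2) informally. A bad hypothesis with masses $(a,b)$ can be selected through two effects. The labeled sample may miss a region of mass $c$ on which $f_{opt}$ beats it, so that unlabeled points there carry no evidence. In addition, the remaining masses $a-c$ and $b$ may appear equal in both samples.

The first effect costs about $c$ per labeled sample. The second costs about $\Delta_c$ per sample of either kind. For small $\rho$ the cheapest failure has $c=0$, and the two kinds of sample count equally. Beyond $\rho_c$ it has $c>0$.

The limit of small $\delta$ has a simple form. Fix $\tau>0$ and put $\rho=2\tau z/\delta$ and $c=(1-y)\delta$. Then $\phi_{\tau+\delta,\tau}(c)/\delta\to1-y+zy^2/2$ uniformly for $y\in[0,1]$. Hence
$$\frac{e_\rho(\tau+\delta,\tau)}{\delta}\longrightarrow\begin{cases}z/2&z\le1,\\ 1-1/(2z)&z\ge1.\end{cases}$$

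To attain (2), the teacher must meet two requirements. Its weight should vanish as the coverage vanishes, so that a few atypical labels cannot mislead a large region. It should also withhold weight no more often than it would if a fixed region had received no labels. Lemmas 3 and 4 show that $r\ln(e/r)$ meets both requirements.

For the converse, two competing problems need not suffice, because a rich class may contain a compromise between their optima. We use Ramsey's theorem to find points on which hypotheses can alternate only a bounded number of times. We then build a family of problems for which any compromise would need too many alternations.

## V. Example

In the running example, take $\delta=0.1$. Then $d=0.0551$, $\rho_c=1.366$ and $-\ln(1-\delta)=0.1054$. Bound (1) gives $0.025$. By Theorem 3, for $0\le\rho\le0.91$ weighted distillation has exponent exactly $(1+\rho)d$, and no consistent learner does better on this problem.

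For $\tau=0.1$ and $\delta=0.01$, Theorem 2 gives the following values.

| $\rho$ | $0$ | $10$ | $\rho_c=20.49$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|
| $10^3E^*$ | $0.238$ | $2.62$ | $5.12$ | $9.03$ | $10.05$ |

By (3), $95.3\%$ of the labels can be removed without changing the optimal exponent.

An unweighted teacher can be worse than no teacher. Take the 1-boundary class, $\delta=0.1$ and $\rho=10$, with the following problem.

| Point | $0.1$ | $0.3$ | $0.7$ | $0.8$ |
|---|---|---|---|---|
| Label | $0$ | $1$ | $1$ | $0$ |
| Mass | $0.897$ | $0.047$ | $0.055$ | $0.001$ |

With probability $0.945^n$, no labeled sample falls on $0.7$. Given this event, with probability tending to $1$, a nearest neighbor teacher labels that point $0$. The student then predicts $0$ on all four points, making about $0.52n$ training errors, while every other choice makes at least about $0.53n$. Its excess risk is $0.101$.

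This scheme therefore has exponent at most $-\ln0.945=0.0566$. Theorem 1 guarantees $0.0854$ for ERM on the labeled samples alone, and $0.1052$ for weighted distillation.

## VI. Conclusions And Future Research

We found the optimal error exponent for learning a student from labeled and unlabeled data with a deterministic ground truth. Distillation yields an exponent linear in $\delta$ without stability, and Theorem 2 gives the exact amount of unlabeled data this requires.

Three questions remain. Our converse does not cover $3\tau+2\delta\ge1$, or $\delta>2\tau$ for general classes. The sample size at which the exponent takes effect depends on how well the cells approximate $g$, and we have not optimized it. Finally, it would be interesting to find the analogue of (3) under bounded label noise.

## Appendix A: Properties of the Pairwise Exponent

Write $\phi=\phi_{a,b}$ and
$$p=1-c-\Delta_c=1-a-b+2\sqrt{(a-c)b},\qquad u=1-\Delta_c=p+c.$$
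If $b>0$, both $p$ and $u$ are positive and concave in $c$. Hence $\phi=-\ln p-\rho\ln u$ is convex, and
$$\phi'(c)=\frac sp-\rho\,\frac{1-s}{u},\qquad s=\sqrt{\frac b{a-c}}.\tag{4}$$

**Proof of Lemma 1.** (1) If $b=0$, then $\phi(c)=-\ln(1-a)-\rho\ln(1-a+c)$. So $e_\rho=-\ln(1-a)$ for every $\rho$, and the claim holds with $\rho_c=0$.

If $b>0$, the minimum is attained at $c=0$ exactly when $\phi'(0)\ge0$. Since $p=u$ at $c=0$, (4) shows that this is the condition $\rho\le\rho_c$. Taking $\rho=0$ gives the formula for $e_0$. In general $\phi(0)=(1+\rho)e_0$, which proves the rest.

(2) Monotonicity in $\rho$ is clear from (2). By part 1,
$$e_{\rho_c}\ge(1+\rho_c)(\sqrt a-\sqrt b)^2=a-\sqrt{ab}\ge(a-b)/2.$$
Also $e_\rho\le\phi(a-b)=-\ln(1-a+b)$. A minimizer satisfies $\rho\Delta_c\le e_\rho$, so it tends to $a-b$ as $\rho\to\infty$. The bound $\phi(c)\ge-\ln(1-c)$ then gives the limit.

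(3) Put $\gamma=a-b-c$. Then $\Delta_c=(\sqrt{b+\gamma}-\sqrt b)^2$ is nondecreasing in $\gamma$ and nonincreasing in $b$. Thus $\phi_{a,b}(c)\ge\phi_{a',b'}(c)$ for $c\le a'-b'$. For larger $c$, we have $\phi_{a,b}(c)\ge-\ln(1-c)\ge\phi_{a',b'}(a'-b')$. ∎

Let $\mathrm{kl}(x,t)$ denote the binary KL divergence, and put
$$\alpha=\frac1{1+\rho},\qquad\psi(s)=1-a-b+as+\frac bs.$$

**Lemma 2.** If $\rho>0$, $0<b<a$ and $a+b\le1$, there exist $t\in[\alpha,1)$ and $s\in[1-t,1)$ such that
$$e_\rho(a,b)=(1+\rho)\big[-\ln\psi(s)-\mathrm{kl}(\alpha,t)\big].$$

*Proof.* Evaluate $p$, $u$ and $s$ at a minimizer $c$. Since $\phi'(a-b)>0$, we have $c<a-b$ and $s<1$. Substitution gives
$$\psi(s)=p+cs=(1-s)p+su.$$

If $c=0$, then $p=u=\psi(s)$, and $\phi'(0)\ge0$ gives $s\ge1-\alpha$. Take $t=\alpha$.

If $c>0$, then $\phi'(c)=0$, so $su=\rho(1-s)p$. Take $t=1-s$. Then $tp=\alpha\psi(s)$ and $(1-t)u=(1-\alpha)\psi(s)$. Since $p\le\psi(s)$, we get $t\ge\alpha$. These identities also give
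$$\mathrm{kl}(\alpha,t)=\alpha\ln p+(1-\alpha)\ln u-\ln\psi(s),$$
which is the required formula. ∎

## Appendix B: Proof of Theorem 1

Let $T=n+m$ and $\alpha_n=n/T$. Then $\alpha_n\le\alpha$, $\alpha_n\to\alpha$ and $r_C=k_C/(\alpha_nT_C)$. Denote the sample points, their assigned labels and their weights by $x_j$, $\tilde y_j$ and $\omega_j$. Define the *withheld weight* and the *wrong weight* by
$$W=\sum_{j=1}^T(1-\omega_j),\qquad V=\sum_{j=1}^T\omega_j\mathbf 1\{\tilde y_j\ne g(x_j)\}.$$

Let $Z_f=\mathbf 1\{f\ne g\}-\mathbf 1\{f_{opt}\ne g\}$. The student's weighted error is at most that of $f_{opt}$. Correcting a wrong label changes their difference by at most $2\omega_j$, so $\sum_j\omega_jZ_{\hat f_n}(x_j)\le2V$. Since $Z_f\le1$, every minimizer satisfies
$$\sum_jZ_{\hat f_n}(x_j)-W\le2V.\tag{5}$$

### A. The Wrong Weight

**Lemma 3.** For every $\zeta>0$, $\frac1n\ln\Pr(V>\zeta T)\to-\infty$.

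*Proof.* Let $g_n=\mathbf 1\{\mathbb E[g\mid\mathcal C_n]>1/2\}$. The dyadic partitions are nested and generate the Borel sets. By martingale convergence, $\kappa_n=\mu(g\ne g_n)\to0$. Let $J$ be the number of sample points at which $g\ne g_n$.

Call a cell wrong if its majority label differs from the value of $g_n$ on it. At least half of the labeled points of a wrong cell are counted by $J$, so $\sum_{C\text{ wrong}}k_C\le2J$. Every wrongly labeled point is counted by $J$ or lies in a wrong cell.

The inequality $\ln y\le y-1$ at $y=r^{-1/2}$ gives $\omega(r)\le2\sqrt r$. By the Cauchy–Schwarz inequality,
$$V\le J+\sum_{C\text{ wrong}}2\sqrt{k_CT_C/\alpha_n}\le J+\sqrt{8JT/\alpha_n}.$$
Thus $V>\zeta T$ implies $J\ge\beta T$ for some $\beta>0$ independent of $n$. A union bound over subsets of the sample gives $\Pr(J\ge\beta T)\le2^T\kappa_n^{\beta T}$, and the claim follows. ∎

### B. The Withheld Weight

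**Lemma 4.** Let $Z$ be a bounded measurable function, $\alpha_n\le t<1$ and $1-t\le s\le1$. Then
$$\mathbb E\,s^{\sum_jZ(x_j)-W}\le(T+1)^{|\mathcal C_n|+1}\,e^{T\,\mathrm{kl}(\alpha_n,t)}\,\big(\mathbb E_\mu s^Z\big)^T.$$

*Proof.* We first show that for every $x\in[0,1]$,
$$\big(1-\omega(x/\alpha_n)\big)\ln\frac1s\le\mathrm{kl}(x,t).\tag{6}$$
For $x\ge t$ the left side is zero. For $x<t$, Chebyshev's integral inequality for two nondecreasing functions gives
$$\mathrm{kl}(x,t)=\int_0^t\Big(1-\frac xy\Big)_+\frac{dy}{1-y}\ \ge\ \frac1t\int_0^t\Big(1-\frac xy\Big)_+dy\int_0^t\frac{dy}{1-y}=\big(1-\omega(x/t)\big)\ln\frac1{1-t}.$$
This implies (6), because $\omega$ is nondecreasing, $\alpha_n\le t$ and $s\ge1-t$.

Now consider an auxiliary experiment. Draw $T$ i.i.d. points from $\mu$, and mark each as labeled independently with probability $t$. Define $W$ using $r_C=k_C/(\alpha_nT_C)$, with the same constant $\alpha_n$. Given the points, the counts $k_C$ are independent binomials, and
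$$\Pr(k_C=k)\le e^{-T_C\,\mathrm{kl}(k/T_C,t)}.$$
By (6), $s^{-W}\le\prod_Ce^{T_C\,\mathrm{kl}(k_C/T_C,t)}$, where the product is over occupied cells. The conditional mean of this product is at most $(T+1)^{|\mathcal C_n|}$. In the auxiliary experiment, therefore,
$$\mathbb E\,s^{\sum_jZ(x_j)-W}\le(T+1)^{|\mathcal C_n|}(\mathbb E_\mu s^Z)^T.$$

Conditioned on exactly $n$ marks, the pair $(\sum_jZ(x_j),W)$ has its original distribution. By the type-class bound [16], this event has probability at least $e^{-T\,\mathrm{kl}(\alpha_n,t)}/(T+1)$. Dividing by that probability proves the lemma. ∎

### C. Completing the Proof

We use the following result of Adams and Nobel [19, Corollary 1]. Under Assumption 1, for every $\mu$ and $\epsilon>0$ there are finitely many pairs of measurable binary functions $\underline f\le\overline f$, called brackets, such that $\mu(\underline f\ne\overline f)\le\epsilon$ and every hypothesis lies pointwise between the two functions of some pair.

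Fix $0<\epsilon<\delta/2$. For each bracket containing a bad hypothesis, choose one such hypothesis $f$. Define $Z=Z_f$ where $\underline f=\overline f$, and $Z=-1$ elsewhere. Then $Z\le Z_{f'}$ for every $f'$ in the bracket.

Put $a=a_f-\epsilon$ and $b=b_f+\epsilon$, so that $0<b<a$ and $a+b\le1$. We have $\mu(Z=1)\ge a$ and $\mu(Z=-1)\le b$. Hence $\mathbb E_\mu s^Z\le\psi(s)$ for $0<s\le1$.

Suppose that $\hat f_n$ is bad and $V\le\zeta T$. By (5), one of these finitely many functions $Z$ satisfies $\sum_jZ(x_j)-W\le2\zeta T$. For $\rho>0$, take $s$ and $t$ from Lemma 2. Markov's inequality and Lemma 4 give
$$\Pr\Big(\sum_jZ(x_j)-W\le2\zeta T\Big)\le s^{-2\zeta T}\,e^{-n\,e_\rho(a,b)+o(n)}.$$
Here we used $|\mathcal C_n|\ln(T+1)=o(n)$. For $\rho=0$ we have $W=0$, and Markov's inequality gives the same bound with $s=\sqrt{b/a}$.

Sum over the brackets, apply Lemma 3, and let $\zeta\to0$. We obtain
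$$E(P,\delta)\ge\inf_{f\text{ bad}}e_\rho(a_f-\epsilon,\,b_f+\epsilon).$$
The function $\exp(-e_\rho(a,b))=\max_c p\,u^\rho$ is continuous on the compact triangle $0\le b\le a$, $a+b\le1$, and hence uniformly continuous. Letting $\epsilon\to0$ proves the first claim. The second follows from Lemma 1(3), since $b_f\le\tau$. ∎

## Appendix C: Proof of Theorem 2

Theorem 1 gives $E^*\ge e_\rho(\tau+\delta,\tau)$. We prove the reverse inequality in three steps.

### A. Finding Blocks in an Arbitrary Class

Fix $0<\epsilon\le1/2$. A *block* is a nonempty finite subset of $\mathbf X$. A hypothesis *shows* the label $y$ on a block if it equals $y$ on at least an $\epsilon$ fraction of the block. It always shows at least one label.

Given an ordered list of disjoint blocks, a hypothesis *shows a binary word* if it shows the successive letters on some subsequence of the blocks, one letter per block. A *change* in a word is a pair of adjacent unequal letters. Write $\bar y=1-y$.

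**Lemma 5.** Under Assumptions 1 and 2, there exist $q\ge1$, labels $\sigma_1,\dots,\sigma_q$ with $\sigma_{i+1}=\bar\sigma_i$, and an ordered list of disjoint blocks
$$S_1,A_1,U_1,B_1,\ \dots,\ S_q,A_q,U_q,B_q$$
with the following properties.

(a) For each $v\in\{0,1\}^q$, some $f_v\in\mathcal H$ equals $\sigma_i$ on $S_i$ and $v_i$ on $G_i=A_i\cup U_i\cup B_i$, for all $i$.

(b) No hypothesis shows a word with more than $q$ changes.

For the $k$-boundary and linear classes, the blocks can be single points.

*Proof.* Take the two hypotheses of Assumption 2, and a point $z_0$ where they agree. There are distinct points $z_1,z_2,\dots$ on which one of them is identically $0$ and the other is identically $1$.

Color each increasing $j$-tuple of positive indices by the set of words that $\mathcal H$ realizes on the corresponding points. By the infinite Ramsey theorem, there are infinite sets $I_1\supseteq I_2\supseteq\cdots$ such that all increasing $j$-tuples from $I_j$ have the same color $\mathcal L_j$. The set $\mathcal L=\bigcup_j\mathcal L_j$ contains all constant words and is closed under taking subsequences.

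Some word of length $h+1$ is not in $\mathcal L$. That word is a subsequence of every word with at least $2h+1$ changes. Hence words in $\mathcal L$ have at most $2h$ changes.

Let $w(\sigma,j,L)$ be the word that starts with $\sigma$ and has $j+1$ alternating runs, each of length $L$. Let $q$ be the largest $j$ for which there is a label $\sigma$ with $w(\sigma,j,L)\in\mathcal L$ for all $L$. Let $\sigma_1$ be such a label. By maximality and closure under subsequences, there is an $L_0$ such that
$$w(0,q+1,L_0)\notin\mathcal L\quad\text{and}\quad w(1,q+1,L_0)\notin\mathcal L.$$
Choose an integer $L\ge L_0/\epsilon$, and take consecutive blocks of $L$ points with indices in $I_{4(q+1)L}$.

Suppose $q\ge1$, and use $4q$ such blocks. The labeling in (a) starts with $\sigma_1$ and has at most $q$ changes. It is therefore a subsequence of $w(\sigma_1,q,4qL)$, and is realized. If (b) failed, choosing $L_0$ suitable points from each of $q+2$ blocks would realize one of the two excluded words.

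Suppose instead that $q=0$. Use three such blocks as $A_1,U_1,B_1$. By the same argument, no hypothesis shows a change on them. Put $S_1=\{z_0\}$, and let $\sigma_1$ be the common value at $z_0$ of the two original hypotheses. Then (a) and (b) hold with $q$ redefined as $1$.

For the $k$-boundary class, use $q=k$, $\sigma_1=0$ and any $4k$ increasing interior points. For the linear class, use $q=1$ and four points in order along a line. ∎

### B. A Family With No Common Good Hypothesis

Let $c\in[0,\delta]$ attain the minimum defining $e_\rho(\tau+\delta,\tau)$. Put $b=\tau$. Choose $a>\tau+\delta$ with $2a+b\le1$, which is possible because $3\tau+2\delta<1$. Choose $\epsilon$ so that $(1-\epsilon)a>\tau+\delta$, and apply Lemma 5.

For $v\in\{0,1\}^q$, define $P_v=(\mu_v,g_v)$ by the following table. The distribution is uniform within each block, and $g_v=0$ outside the blocks.

| Block | $S_i$ | $A_i$ | $U_i$ | $B_i$ |
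|---|---|---|---|---|
| Label | $\sigma_i$ | $\bar\sigma_i$ | $v_i$ | $\sigma_i$ |
| $q\,\times$ mass, if $v_i=\bar\sigma_i$ | $1-a-b$ | $a-c$ | $c$ | $b$ |
| $q\,\times$ mass, if $v_i=\sigma_i$ | $1-a-b$ | $b$ | $c$ | $a-c$ |

The hypothesis $f_v$ has risk $b=\tau$ on $P_v$. The optimal risk is attained, because the support is finite.

**Lemma 6.** Every $f\in\mathcal H$ is bad for at least one $P_v$.

*Proof.* Consider the $2q$ items $S_1,G_1,\dots,S_q,G_q$. Assign the word $\sigma_i$ to $S_i$ and the word $\bar\sigma_i\sigma_i$ to $G_i$. Say that $f$ *loses* an item if it does not show the assigned word on the blocks of that item.

The concatenation of all the assigned words is alternating, with $3q-1$ changes. In any binary word, deleting one letter, or two adjacent unequal letters, lowers the number of changes by at most $2$. So if $f$ loses $j$ items, it shows a word with at least $3q-1-2j$ changes. By (b), $3q-1-2j\le q$, and hence $j\ge q$.

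We claim that each lost item contributes at least $(1-\epsilon)a/q$ to the risk, for a suitable choice of $v$. For a lost $S_i$ this holds for every $v$, since $1-a-b\ge a$. For a lost $G_i$ there are three cases.

1. *On $U_i$, $f$ shows only $\sigma_i$.* Then it does not show $\bar\sigma_i$ on $A_i$. Take $v_i=\bar\sigma_i$. The set $A_i\cup U_i$ has mass $a/q$, and $f$ errs on at least a $1-\epsilon$ fraction of it.
2. *On $U_i$, $f$ shows only $\bar\sigma_i$.* Then it does not show $\sigma_i$ on $B_i$. Take $v_i=\sigma_i$ and argue in the same way with $U_i\cup B_i$.
3. *On $U_i$, $f$ shows both labels.* Then it shows the correct label on neither $A_i$ nor $B_i$. Choose $v_i$ so that $f$ errs on at least half of $U_i$. The contribution is at least $(1-\epsilon)(a+b-c/2)/q$. This suffices because $c\le\delta\le2b$.

The contribution of $G_i$ depends only on $v_i$, so these choices are compatible. The resulting risk is at least $(1-\epsilon)a>\tau+\delta$. ∎

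The condition $\delta\le2\tau$ is used only in case 3. That case cannot occur when the blocks are single points.

### C. Change of Measure

**Lemma 7.** Let $P=(\mu,g)$, and let $\nu,\nu'$ have finite divergence from $\mu$. Run a learner on labeled features drawn i.i.d. from $\nu$ and labeled by $g$, and on unlabeled features drawn i.i.d. from $\nu'$. Suppose that for some $\gamma>0$ and infinitely many $n$, its output is bad for $P$ with probability at least $\gamma$. Then
$$E(P,\delta)\le D(\nu\|\mu)+\rho D(\nu'\|\mu).$$

*Proof.* Denote the right side by $I$ and fix $\zeta>0$. Under the modified sampling, the log-likelihood ratio against sampling from $P$ is at most $n(I+\zeta)$ with probability tending to $1$, by the law of large numbers. Intersect this event with the event that the output is bad. For infinitely many $n$, the probability of a bad output under $P$ is then at least $(\gamma/2)e^{-n(I+\zeta)}$. Let $\zeta\to0$. ∎

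Let $p$ and $u$ be as in Appendix A. Define $\nu$ and $\nu'$, uniform within blocks, by giving $(S_i,A_i,U_i,B_i)$ the masses
$$\nu:\quad\frac1{qp}\Big(1-a-b,\ \sqrt{(a-c)b},\ 0,\ \sqrt{(a-c)b}\Big),$$
$$\nu':\quad\frac1{qu}\Big(1-a-b,\ \sqrt{(a-c)b},\ c,\ \sqrt{(a-c)b}\Big).$$

Apart from the normalizing constant, the density ratios against $\mu_v$ on $A_i$ and $B_i$ are reciprocal. These two blocks have equal mass, so their logarithmic terms cancel. If $b=0$, both blocks have mass zero. For every $v$ we therefore have
$$D(\nu\|\mu_v)=-\ln p,\qquad D(\nu'\|\mu_v)=-\ln u.$$

Since $\nu$ gives no mass to the blocks $U_i$, the modified data, including the labels, have a distribution that does not depend on $v$. Fix any learner. By Lemma 6, for each $n$ there is a $v$ such that its output is bad for $P_v$ with probability at least $2^{-q}$. One value of $v$ occurs for infinitely many $n$. For this fixed problem, Lemma 7 gives
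$$E(P_v,\delta)\le-\ln p-\rho\ln u=\phi_{a,b}(c).$$
Letting $a\downarrow\tau+\delta$ proves $E^*\le e_\rho(\tau+\delta,\tau)$. ∎

## Appendix D: Proof of Theorem 3

For every bad $f$ in any problem,
$$e_\rho(a_f,b_f)\ge(\sqrt{a_f}-\sqrt{b_f})^2\ge\delta^2/2.$$
This holds for every $\delta$, so Theorem 1 shows that weighted distillation is consistent.

Now let $P$ be $\delta$-stable and let $f$ be bad. If $f_{opt}$ dominates $f$, then $b_f=0$ and
$$e_\rho(a_f,0)=-\ln(1-a_f)\ge-\ln(1-\delta).$$
If $f_i$ dominates $f$, then $b_f\le b_i$ and $a_f-b_f\ge a_i-b_i$. Lemma 1(3) then gives $e_\rho(a_f,b_f)\ge d_\rho$. Part 1 follows from Theorem 1.

For part 2, fix $i$ and $0<s<\sqrt{b_i/a_i}$. Let $\nu$ have density $s^{Z_{f_i}}/\psi(s)$ with respect to $\mu$, where $\psi$ is formed from $(a_i,b_i)$. Then
$$\mathbb E_\nu Z_{f_i}=\frac{a_is-b_i/s}{\psi(s)}<0,$$
so $f_i$ is strictly better than $f_{opt}$ under $\nu$. Domination is preserved under $\nu$. In particular, the optimal risk of $(\nu,g)$ is attained by one of $f_{opt},f_1,\dots,f_K$.

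A hypothesis that is not bad for $P$ cannot be dominated by a bad one, so it is dominated by $f_{opt}$. Its excess risk under $\nu$ is therefore at least $-\mathbb E_\nu Z_{f_i}>0$. Hence a consistent learner run on $(\nu,g)$ outputs a hypothesis that is bad for $P$, with probability tending to $1$. Lemma 7 with $\nu'=\nu$ gives
$$E(P,\delta)\le(1+\rho)\big[(\ln s)\,\mathbb E_\nu Z_{f_i}-\ln\psi(s)\big].$$
As $s\uparrow\sqrt{b_i/a_i}$, the expression in brackets tends to $e_0(a_i,b_i)$. Minimizing over $i$ proves part 2.

Finally, if $\rho\le\min_i\rho_c(a_i,b_i)$, then $d_\rho=(1+\rho)d$ by Lemma 1(1). This proves the last statement. ∎
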